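# The Ratio of G-Wishart Normalizing Constants on Large Sparse Graphs: Exact Limit and an Inverse Wishart Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian structure learning in Gaussian graphical models needs the ratio of the $G$-Wishart prior normalizing constants of two graphs that differ by one edge. Mohammadi, Massam and Letac proposed a closed-form approximation to this ratio for sparse graphs. We determine its exact limit on locally tree-like graphs with bounded second degree moment, for every shape parameter $\delta>2$. The limit is computed by a recursion on one-dimensional densities. The closed-form approximation is a fixed point of this recursion, but not always the relevant one, and it can be wrong by an arbitrarily large factor. For Erdős–Rényi graphs of constant mean degree we also identify the cause. Above an explicit mean degree, the prior covariance of distant variables converges to a diagonal matrix plus a rescaled full inverse Wishart matrix. The smallest eigenvalues of the sparse precision matrix then follow the hard-edge law of a dense Wishart matrix.

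## 1 Introduction

A Gaussian graphical model (GGM) encodes conditional independence by zeros of the precision matrix $K$. The conjugate prior for $K$ given the graph $G$ is the $G$-Wishart distribution (Roverato, 2002). Search algorithms such as that of Mohammadi and Wit (2015) change one edge at a time, and each move involves a ratio of two prior normalizing constants.

Mohammadi, Massam and Letac (2023), henceforth MML, replace this ratio by a quotient of gamma functions. They bound the error when the paths between the endpoints of the edge are disjoint, and they check it by simulation on up to 30 nodes. The intended use, however, is on large sparse graphs, where the endpoints are joined by very many long overlapping paths.

Our aim is to find the true ratio on such graphs. The difficulty is that the $G$-Wishart density is not a product of local factors: both the determinant and the positivity constraint are global. Results on belief propagation for factor models therefore do not apply.

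The paper is organized as follows. Section 2 reviews existing methods and introduces the recursion. Section 3 reformulates the ratio. Sections 4 and 5 contain the two main results. The longer proofs are in the Supplementary Materials.

In Theorem 1, we show that the recursion gives the ratio, to any accuracy, at almost every edge of a large locally tree-like graph. No relation between $\delta$ and the degrees is assumed. Corollary 1 gives the exponential growth rate of the normalizing constant itself. Selecting the correct state by a small external field is an idea we take from statistical mechanics, in particular from the work of Dembo and Montanari (2010) on the Ising model.

In Theorem 2, we find the limit law of the prior covariance matrix, and of the smallest eigenvalues of $K$, on Erdős–Rényi graphs. The closest analogue we know is due to Sabot and Zeng (2019). For a random Schrödinger operator with nonpositive off-diagonal entries, they add to the Green function a rank-one term with an inverse gamma coefficient. Here the extra term is an infinite inverse Wishart array. Hard-edge universality is known for sparse matrices with independent entries and growing degrees (Che and Lopatto, 2019). Soft-edge universality is known for random regular graphs of fixed degree (Huang, McKenzie and Yau, 2024). We know of no earlier Wishart hard-edge limit at bounded mean degree.

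## 2 Bayesian structure learning in GGMs

Let $G=(V,E)$ have $p$ nodes, with degrees $d_i$. Let $P_G$ be the cone of positive definite matrices that vanish at the missing edges. Fix $\delta>2$ and put $a=(\delta-2)/2$. As in MML, the scale matrix is the identity. The prior $W_G(\delta,\mathbb I_p)$ has density $|K|^a e^{-\operatorname{tr}K/2}/I_G$, where
$$I_G=\int_{P_G}|K|^a e^{-\operatorname{tr}K/2}\,dK .$$
If $G^{-e}$ is $G$ without the edge $e$, the posterior odds of $G$ against $G^{-e}$ contain the factor $1/R_G(e)$, where
$$R_G(e)=I_G/I_{G^{-e}} .$$

### 2.1 Existing methods to compute the normalizing constant

**Exact formulas.** Uhler, Lenkoski and Richards (2018) give a general expression for $I_G$. Wong, Moffa and Kuipers (2024) use Fourier analysis to reduce it to low-dimensional integrals for certain graphs. Neither gives the behaviour on large random graphs.

**Sampling.** Atay-Kayis and Massam (2005) write $I_G$ as an expectation, and the exchange algorithm (Murray, Ghahramani and MacKay, 2006) cancels it using a draw from the prior. General log-concave integration (Lovász and Vempala, 2006) also applies. These methods simulate the whole matrix.

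**Closed-form approximation.** If the endpoints of $e$ have $d$ common neighbours, MML use
$$R_G(e)\approx r_d=2\sqrt\pi\,\frac{\Gamma((\delta+d+1)/2)}{\Gamma((\delta+d)/2)} .$$
On a locally tree-like graph this is $r_0$ at almost every edge.

### 2.2 Proposed method to compute the ratio

Let $\chi$ denote the $\chi^2_\delta$ law. For $u,v>0$ define
$$\kappa(u,v)=\sqrt{uv}\int_{\mathbb R}(1+z^2)^{(\delta+1)/2}e^{-z^2(u+v)/2}\,dz .$$
For the usual choice $\delta=3$,
$$\kappa(u,v)=\sqrt{\frac{2\pi uv}{u+v}}\Big(1+\frac2{u+v}+\frac3{(u+v)^2}\Big).$$

Fix $t>0$. On each directed edge start from the *message* $\nu^{0,t}_{i\to j}=\chi$, and iterate
$$f^{n,t}_{i\to j}(u)=\int\kappa(u,v)\,\nu^{n,t}_{i\to j}(dv),\qquad 
\nu^{n+1,t}_{i\to j}(du)\propto e^{-t/(2u)}\prod_{k\sim i,\,k\ne j}f^{n,t}_{k\to i}(u)\,\chi(du),\tag{1}$$
where each $\nu$ is a probability measure. Define $\nu^{n+1,t}_i$ in the same way, with the product over all neighbours of $i$. Our estimate at $e=(i,j)$ is
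$$R^{n,t}_G(e)=\iint\kappa(u,v)\,\nu^{n,t}_{i\to j}(du)\,\nu^{n,t}_{j\to i}(dv).\tag{2}$$
All edges together require $O(n|E|)$ one-dimensional integral transforms.

**Remark 1.** Integrating first in $v$ shows that $\int\kappa(u,v)\chi(dv)=r_0$ for all $u$. Hence at $t=0$ the recursion stays at $\chi$ and returns the MML value. We let $n\to\infty$ before $t\downarrow0$, which can lead to a different fixed point.

## 3 The ratio of normalizing constants

Write $\Sigma=K^{-1}$, and $\Sigma_B$ for the principal submatrix on a set $B$. Put $|S|_+=|S|$ if $S$ is positive definite, and $|S|_+=0$ otherwise.

**Proposition 1.** *Under $W_G(\delta,\mathbb I_p)$, the entry $K_e$ has a density whose value at $0$ is $1/R_G(e)$. These densities, over all $G$ and $e$, are equicontinuous and bounded by $1/r_0$.*

**Proof.** Replace the $2\times2$ block of $K$ on $e$ by its Schur complement $S$. This translation factorizes the density, so $S$ is Wishart and independent of the entries outside the block. The density of $K_e$ is thus a mixture of translates of the density of $S_{12}$. The latter is uniformly continuous and has maximum $1/r_0$. The value of the mixture at $0$ is the integral over the slice $K_e=0$, divided by $I_G$. ∎

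### 3.1 Reformulation with a penalty

For $\tau\in[0,\infty)^V$ let
$$\mu_G^\tau(dK)\propto|K|^a\exp\Big\{-\tfrac12\operatorname{tr}K-\tfrac12\sum_v\tau_v\Sigma_{vv}\Big\}\mathbf 1_{P_G}(K)\,dK .$$
When $\tau\equiv t$ we write $\mu^t_G$ and put $M=t\Sigma^2$. The prior is $\mu_G^0$.

**Lemma 1.** *Under $\mu_G^\tau$, the pair $u=1/\Sigma_{ii}$, $w=u^2\sum_v\tau_v\Sigma_{iv}^2$ has a law of the form $e^{-w/(2u)}\chi(du)\,m(dw)$, and*
$$(\delta-2)\,\mathbb E\Sigma_{ii}+\sum_v\tau_v\,\mathbb E\Sigma_{iv}^2=1.\tag{3}$$
*Under $\mu^t_G$ with $0<t\le1$, both $\mathbb EK_{ii}$ and $\mathbb E(M_{ii}K_{ii})$ are at most $d_i+C_\delta$, where $C_\delta$ depends only on $\delta$.*

In particular $1/\Sigma_{ii}\sim\chi$ under the prior, on every graph.

**Lemma 2.** *Let $G$ be a finite tree. Put $u_i=1/\Sigma_{ii}$, and for each edge define $z_{ij}$ by $\Sigma_{ij}\sqrt{u_iu_j}=z_{ij}/\sqrt{1+z_{ij}^2}$. Then*
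$$K_{ii}=u_i\Big(1+\sum_{j\sim i}z_{ij}^2\Big),\qquad K_{ij}=-z_{ij}\sqrt{(1+z_{ij}^2)u_iu_j},$$
*and $\mu^\tau_G$ is proportional to*
$$\prod_i e^{-\tau_i/(2u_i)}\chi(du_i)\prod_{(i,j)\in E}\sqrt{u_iu_j}\,(1+z_{ij}^2)^{(\delta+1)/2}e^{-z_{ij}^2(u_i+u_j)/2}\,dz_{ij}.\tag{4}$$
*The array $(\Sigma_{ij}^2)_{i,j\in V}$ decreases stochastically when $\tau$ increases.*

The proofs are in Sections A and B. Integrating out $z$ in (4) shows that (1) is the sum-product algorithm for the variables $u_i$.

## 4 The ratio for locally tree-like graphs

**Lemma 3.** *Let $T$ be a locally finite tree. As $n\to\infty$ and then $t\downarrow0$, the measures $\nu^{n,t}_{i\to j}$, $\nu_i^{n,t}$ and the numbers $R_T^{n,t}(e)$ converge to limits $\nu_{i\to j}$, $\nu_i$ and*
$$R_T(e)=\iint\kappa\,d\nu_{i\to j}\,d\nu_{j\to i}.$$
*There is a unique measure $m_i$ on $[0,\infty)$ with $d\nu_i/d\chi=\int e^{-w/(2u)}m_i(dw)$. Moreover $R_T(e)\ge r_0$, with equality if and only if $\nu_{i\to j}=\chi$ or $\nu_{j\to i}=\chi$.*

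The proof is in Section B. Write $B_n=B_n(o)$ for the subgraph induced by the nodes within distance $n$ of a root $o$. Local convergence of rooted graphs means convergence of $B_n$ for every $n$.

**Theorem 1.** *Let $G_p$ be deterministic or random graphs on $p$ nodes, and let $o_p$ be a uniformly chosen node. Suppose that $\sup_p\mathbb E\,d_{o_p}^2<\infty$ and that $(G_p,o_p)$ converges locally in law to a random locally finite tree $(T,o)$. Then for every $\delta>2$ and $\varepsilon>0$,*
$$\lim_{t\downarrow0}\ \limsup_{n\to\infty}\ \limsup_{p\to\infty}\ \frac1p\,\mathbb E\,\#\Big\{e:\ \Big|\frac{R_{G_p}(e)}{R^{n,t}_{G_p}(e)}-1\Big|>\varepsilon\Big\}=0 .$$
*The ratios $R_{G_p}(e)$ at the edges of $o_p$ converge jointly in law to the numbers $R_T(e)$ at the edges of $o$.*

**Proof.** See Section C. For $t>0$ we show that the rest of the graph acts on a ball only by increasing $\tau$ at its boundary. Identity (3) then shows that this increase has no effect far inside the ball. A transport inequality removes the penalty uniformly in $p$. ∎

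The hypotheses hold for Erdős–Rényi graphs of constant mean degree, random regular graphs of fixed degree, and regular graphs of fixed degree and growing girth.

**Corollary 1.** *Let $T^x$ be obtained from $T$ by keeping each edge independently with probability $x$. Under the hypotheses of Theorem 1,*
$$\frac1p\,\mathbb E\log I_{G_p}\longrightarrow\log\big(2^{\delta/2}\Gamma(\delta/2)\big)+\int_0^1\mathbb E\sum_{e\in T^x,\ e\ni o}\log R_{T^x}(e)\,\frac{dx}{2x}.$$

## 5 The prior for sparse random graphs

Let $G(p,c/p)$ be the Erdős–Rényi graph with edge probability $c/p$. Its local limit is the Galton–Watson tree $(T,o)$ with Poisson$(c)$ offspring. Given $T$, draw $(U,W)$ from $e^{-w/(2u)}\chi(du)\,m_o(dw)$, and set
$$A=1/U,\qquad Y=W/U^2,\qquad \theta=\mathbb EY=1-(\delta-2)\,\mathbb EA .$$
The last equality follows from the integration by parts that gives (3).

Let $\Xi$ be the infinite inverse Wishart array. Thus, with $[k]=\{1,\dots,k\}$, the matrix $(\Xi_{[k]})^{-1}$ is Wishart with $k+\delta-1$ degrees of freedom and identity scale. This is the prior on the complete graph. Write $\lambda_1\le\lambda_2\le\cdots$ for eigenvalues. By Ramírez and Rider (2009, Theorem 1), the variables $k\lambda_j((\Xi_{[k]})^{-1})$ converge jointly in law to $0<\Lambda_1<\Lambda_2<\cdots$, the real hard-edge process of parameter $\delta-1$.

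**Theorem 2.** *Fix $c>0$ and $\delta>2$. Draw $G\sim G(p,c/p)$ and then $K\sim W_G(\delta,\mathbb I_p)$. As $p\to\infty$, the following hold in the sense of finite-dimensional laws.*

*(i) The array $(\Sigma_{ij})$ converges to*
$$\Sigma^*_{ij}=A_i\mathbf 1_{i=j}+\sqrt{Y_iY_j}\;\Xi_{ij},$$
*where the $(A_i,Y_i)$ are independent copies of $(A,Y)$, independent of $\Xi$.*

*(ii) If $\theta>0$, then $(\theta p\,\lambda_j(K))_{j\ge1}$ converges to $(\Lambda_j)_{j\ge 1}$. The same holds conditionally on $G$, in probability. If $\theta=0$, then $p\lambda_1(K)\to\infty$ in probability.*

**Proof.** See Section D. We attach a small tree to $G$. The proof of Theorem 1 gives the law of the new entries of $K$, and this law is an integral transform of the law of $\Sigma$. Exchangeability allows us to invert the transform. ∎

Let $R$ be the limit in law of the ratio at a uniformly chosen edge. By Theorem 1, $R=R_{T'}(e)$, where $T'$ consists of two independent copies of $T$ joined by $e$. Put
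$$c_\delta=\delta-1\quad(\delta\ge4),\qquad c_\delta=\frac{\sqrt\pi\,\Gamma((\delta+1)/2)}{\Gamma((\delta+2)/4)^2}\quad(2<\delta<4).$$

**Proposition 2.** *If $c<c_\delta$, then $\theta=0$ and $R=r_0$ almost surely. If $c>c_\delta$, then $\theta>0$ and $\mathbb P(R>r_0)>0$. As $c\to\infty$, we have $\theta\to1$ and $R\to\infty$ in probability.*

The proof is in Section E.

**Remark 2.** We have $c_3\approx2.16$. Above this mean degree, the prior with $\delta=3$ gives a nonvanishing random correlation to variables at graph distance of order $\log p$.

**Remark 3.** Replacing $R_G(e)$ by the smaller number $r_0$ increases the posterior odds of the edge. The error therefore favours denser graphs, contrary to the closing remark of MML.

## 6 Conclusion

On large locally tree-like graphs, the ratio of normalizing constants is given by (1) and (2). On Erdős–Rényi graphs, the closed-form approximation is asymptotically exact below mean degree $c_\delta$. Above $c_\delta$ it fails, and the sparse prior contains a dense inverse Wishart component.

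The results are asymptotic and give no rates. They do not cover graphs with a positive density of short cycles, and Proposition 2 leaves the case $c=c_\delta$ open. We have not analysed the stationary law of a search algorithm that uses (2).

# SUPPLEMENTARY MATERIALS

## A Proof of Lemma 1

Fix all entries except $K_{ii}$. Then $u$ is a translate of $K_{ii}$, the determinant is proportional to $u$, and $\Sigma=\Sigma'+\beta\beta^\top/u$, with $\Sigma'$ and $\beta$ fixed and $\beta_i=1$. So $w=\sum_v\tau_v\beta_v^2$ is fixed, and $u$ has density proportional to $u^ae^{-u/2-w/(2u)}$. This gives the form of the joint law. The derivative of this density integrates to zero, which gives (3).

Now let $\tau\equiv t$. By (3), $t\,\mathbb Eu^{-2}\le\mathbb EM_{ii}\le1$. Integrating the derivative of $u^{-1}$ times the density gives
$$\mathbb E(M_{ii}\Sigma_{ii})=\mathbb E(w/u^3)=\mathbb Eu^{-1}+2(1-a)\mathbb Eu^{-2}\le\frac1{\delta-2}+\frac2t .$$

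Next let $x=K_{ii}$ vary, with the ratios $K_{ij}/\sqrt x$ and all other entries fixed. Then $\Sigma_{ii}=b/x$ for a fixed $b$, the other $\Sigma_{jj}$ are fixed, and $M_{ii}$ decreases in $x$. The density of $x$ is proportional to $x^{(\delta+d_i)/2-1}e^{-x/2-tb/(2x)}$. Integration by parts gives
$$\mathbb E(FK_{ii})=\mathbb E\big(F\,(\delta+d_i+t\Sigma_{ii})\big)+2\,\mathbb E(x\,\partial_xF).$$
Take $F=1$ and $F=M_{ii}$. ∎

## B Proofs of Lemmas 2 and 3

**Lemma 2.** We use induction on the number of nodes. Let $l$ be a leaf attached to $j$, and let $K'$ be the Schur complement of $Q=K_{ll}$. Then $K'$ belongs to the cone of the smaller tree and is the inverse of $\Sigma$ on that tree. Also
$$|K|=Q|K'|,\qquad \operatorname{tr}K=\operatorname{tr}K'+Q+K_{lj}^2/Q .$$
The inversion formulas give $Q=u_l(1+z^2)$ and $K_{lj}=-z\sqrt{u_jQ}$, where $z=z_{lj}$. The Jacobian is $\sqrt{u_ju_l}\,(1+z^2)^{3/2}$. This proves (4) and the formulas for $K$.

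The signs of the $z_{ij}$ are independent and uniform. The logarithm of the density of $(u,-|z|)$ is supermodular, so increasing functions of this vector are positively correlated (the FKG inequality; Karlin and Rinott, 1980). Increasing $\tau$ multiplies the density by an increasing function, so it increases $(u,-|z|)$ stochastically. Finally, $\Sigma_{ij}^2$ is $(u_iu_j)^{-1}$ times the product of $z^2/(1+z^2)$ along the path from $i$ to $j$. It therefore decreases in $(u,-|z|)$. ∎

When $\tau=0$, the same computation shows that $Q\sim\chi^2_{\delta+1}$ and $N=-K_{lj}/\sqrt Q\sim N(0,1)$ are independent of each other and of $K'$. With $X=N/\sqrt Q$,
$$\Sigma_{ll}=Q^{-1}+X^2\Sigma_{jj},\qquad \Sigma_{il}=X\Sigma_{ij}\quad(i\ne l).\tag{5}$$
Products of such variables $X$ also underlie the path expansion of MML. Comparing (4) and (5), we see that a message $\nu=\varphi\chi$ has
$$f(1/s)=r_0\,\mathbb E\,\varphi(1/s'),\qquad s'=Q^{-1}+X^2s.\tag{6}$$

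**Lemma 3.** Order positive functions by declaring $g$ larger than $f$ when $g/f$ is nondecreasing. The kernel $\kappa(u,v)/\sqrt{uv}$ is a log-convex function of $u+v$, so $\kappa$ is totally positive of order two. Hence the map $\varphi\mapsto f$ preserves the order. So do products.

Since $f^{0,t}$ is constant and $e^{-t/(2u)}$ is increasing, the messages increase with $n$, with $t$, and when the tree is enlarged. Each $f$ is nondecreasing and $f(u)/\sqrt u$ is nonincreasing, so
$$\min(1,\sqrt u)\le f(u)/f(1)\le\max(1,\sqrt u).\tag{7}$$
The normalization is fixed by $\int f\,d\chi=r_0$. Monotonicity and dominated convergence now give all the stated limits.

Under $\mu^t_{B_n(o)}$, the law of $u_o$ is $\nu_o^{n+1,t}$. By Lemma 1, its density is a Laplace transform in $1/(2u)$. The extended continuity theorem (Feller, 1971, Section XIII.1) gives vague convergence of the representing measures to a unique $m_o$. The measure $e^{-w/(2u)}\chi(du)m_o(dw)$ has mass one. If $(U,W)$ has this law, it follows that
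$$(\Sigma_{oo},M_{oo})\text{ under }\mu^t_{B_n}\text{ converges in law to }(1/U,\,W/U^2)\tag{8}$$
as $n\to\infty$ and then $t\downarrow0$.

Applied to subtrees, this shows that every $\varphi=d\nu_{i\to j}/d\chi$ is a Laplace transform in $1/u$. By (6), so is the corresponding $f$. The two are either both constant or both strictly increasing. Chebyshev's association inequality, applied to $R_T(e)=\int f_{j\to i}\,\varphi_{i\to j}\,d\chi$, gives the last assertion. ∎

The marginal of $\mu^t_{B_n}$ on a fixed subtree is (4) multiplied by the incoming functions $f$. The same argument therefore defines laws
$$\mu^t_T=\lim_{n\to\infty}\mu^t_{B_n},\qquad \mu_T=\lim_{t\downarrow0}\mu^t_T$$
for $(u,z)$, and hence for the entries of $K$, on all of $T$.

## C Proof of Theorem 1

### C.1 Reduction to deterministic rooted graphs

Use the coordinates
$$x_i=\sqrt{K_{ii}},\qquad y_{ij}=\sqrt{\frac{\delta-2}{(1+d_i)(1+d_j)}}\;\bar K_{ij},\qquad \bar K_{ij}=\frac{K_{ij}}{x_ix_j}.$$
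The density of $\mu^0_G$ is proportional to $|\bar K|^a\prod_ix_i^{\delta+d_i-1}e^{-x_i^2/2}$. By diagonal dominance, $\bar K\preceq\operatorname{diag}(1+d_i)$. The second derivative of $-a\log|\bar K|$ in an off-diagonal direction $H$ is therefore
$$a\operatorname{tr}(\bar K^{-1}H\bar K^{-1}H)\ge(\delta-2)\sum_{(i,j)\in E}\frac{H_{ij}^2}{(1+d_i)(1+d_j)} .$$
So the law of $(x,y)$ is 1-strongly log-concave.

For such a law, Talagrand's inequality bounds the squared Wasserstein distance to any other law by twice the relative entropy (Otto and Villani, 2000). By Jensen's inequality, the entropy of $\mu^t_G$ relative to $\mu^0_G$ is at most $\frac t2\mathbb E_{\mu^0_G}\operatorname{tr}\Sigma$. Hence, in the coordinates $(x,y)$,
$$\mathcal W_2^2(\mu^t_G,\mu^0_G)\le tp/(\delta-2).\tag{9}$$

For a rooted graph, let $\Delta^t_n$ be the squared Wasserstein distance between the marginals of $\mu_G^t$ and $\mu_G^0$ on the coordinates in $B_n$. Let
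$$Z^t_n=\sum_{i\in B_n}\mathbb E_{\mu_G^t}\sum_{v\in V}\Sigma_{iv}^2K_{vv}d_v .$$
In this section $t$ ranges over $\{2^{-l}:l\ge0\}$. Call a deterministic sequence $(G_p,o_p)$ *tame* if

- it converges locally to a locally finite tree $(T,o)$;
- $\sup_pZ^t_n<\infty$ for all $n$ and $t$;
- $\lim_{t\downarrow0}\limsup_p\Delta_n^t=0$ for all $n$.

**Lemma 4.** *Suppose random rooted graphs converge locally in law to a locally finite tree. Suppose also that their laws are at most a constant times the laws of uniformly rooted graphs with bounded second degree moment. Then every subsequence has a further subsequence that can be realized on one probability space so as to be almost surely tame.*

**Proof.** A node $i$ lies in $B_n(o)$ for at most $m$ roots $o$ with $|B_{2n}(o)|\le m$, since each such root satisfies $o\in B_n(i)\subset B_{2n}(o)$. Summing over roots, and using Lemma 1 and (9), we get
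$$\mathbb E\big[Z_n^t;\,|B_{2n}|\le m\big]\le Cm/t,\qquad \mathbb E\big[\Delta_n^t;\,|B_{2n}|\le m\big]\le Cmt .$$
So these countably many variables are tight. By Skorokhod's theorem, along a subsequence we may assume that they and the graphs converge almost surely. By Fatou's lemma, $\sum_l\lim_p\Delta_n^{2^{-l}}$ is almost surely finite. ∎

### C.2 The local limit of the penalized law

For a set of nodes $B$ in a finite graph, let $\partial B$ be its set of outside neighbours. Put
$$k=K_{B,\partial B},\qquad\Phi=\big((K_{B^c})^{-1}\big)_{\partial B},\qquad\Theta=t\big((K_{B^c})^{-2}\big)_{\partial B},$$
and $S=(\Sigma_B)^{-1}=K_B-k\Phi k^\top$. By block inversion, the unnormalized density of $\mu^t_G$ is that of $\mu^t_{G-B}$ at $K_{B^c}$, multiplied by
$$|S|_+^a\exp\Big\{-\tfrac12\operatorname{tr}K_B-\tfrac12\operatorname{tr}\big(S^{-1}(t\mathbb I+k\Theta k^\top)\big)\Big\}.\tag{10}$$
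Block inversion also gives
$$M_B=t(\Sigma_B)^2+\Sigma_B\,k\Theta k^\top\,\Sigma_B.\tag{11}$$
For $l\in\partial B$ let $b_l=e_l-(\Sigma_B)^{-1}\Sigma_{B,l}$, extended by zeros. Then
$$\Phi_{ll'}=b_l^\top\Sigma b_{l'},\qquad\Theta_{ll'}=b_l^\top Mb_{l'}.\tag{12}$$

**Proposition 3.** *Along a tame sequence, the entries of $K$ in any fixed ball converge in law to $\mu^t_T$ under $\mu^t_{G_p}$, and to $\mu_T$ under $\mu^0_{G_p}$.*

**Proof.** The second claim follows from the first and the condition on $\Delta_n^t$. The first is trivial if $T$ is finite. So fix $t$, let $T$ be infinite, and identify growing balls of $G_p$ with those of $T$.

By Lemma 1, the arrays $(K,\Sigma,M)$ indexed by $T\times T$ are tight. We work with any subsequential limit. It satisfies $K\Sigma=\mathbb I$. Finite blocks of $K$ and $\Sigma$ remain positive definite, because the inequality $\begin{pmatrix}K_B&\mathbb I\\ \mathbb I&\Sigma_B\end{pmatrix}\succeq0$ passes to the limit.

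Fix a node $i$ and put $g_v=\Sigma_{iv}$. Tameness and Fatou's lemma give
$$\sum_{v\in T}g_v^2K_{vv}d_v<\infty\quad\text{almost surely.}\tag{13}$$

Let $B=B_n$ contain $i$, and define $\Phi,\Theta$ by (12). The function (10) is continuous in $(\Phi,\Theta)$. When $\Phi\succeq\varepsilon\mathbb I$, it is dominated by the integrable function $|K_B|^ae^{-\operatorname{tr}K_B/2}\mathbf 1\{K_B\succeq\varepsilon kk^\top\}$. So, in the limit, the conditional density of $(K_B,k)$ given $(\Phi,\Theta)$ is still proportional to (10).

*Step 1: $\Phi$ is diagonal.* Let $h=g\mathbf 1_B$. Since $Kg=e_i$,
$$\big((K_B)^{-1}\big)_{ii}\ge2h_i-h^\top Kh=g_i+\sum_{v\in B,\ l\in\partial B}g_vK_{vl}g_l .$$
The last sum tends to zero as $n\to\infty$, by (13) and $2|g_vK_{vl}g_l|\le g_v^2K_{vv}+g_l^2K_{ll}$. As $\Sigma_B-(K_B)^{-1}\succeq0$, we obtain $\Sigma=\lim_n(K_{B_n})^{-1}$ entrywise.

Thus $\Sigma$ is the covariance of a Gaussian Markov field on $T$. The number $(\Sigma b_l)_j$ is the conditional covariance of the variables $j$ and $l$ given those in $B$. It vanishes unless $j$ is in the component of $T-B$ that contains $l$. Distinct nodes of $\partial B$ lie in distinct components, so $\Phi$ is diagonal.

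*Step 2: $\Theta$ is diagonal.* Each $l\in\partial B$ has a unique neighbour $\bar l\in B$. Write $k_l=K_{\bar ll}$. By Step 1, $S$ differs from $K_B$ only on the diagonal, so we may use $(S,k)$ as coordinates. By (10), given $(S,\Phi,\Theta)$, the vector $(k_l)$ is centred Gaussian with precision matrix
$$P_{ll'}=\Phi_{ll'}+\Theta_{ll'}\Sigma_{\bar l\,\bar l'} .$$

Let $L$ be the set of nodes at distance $n$ from $o$. They are pairwise nonadjacent, so
$$\Sigma_L\succeq(S_L)^{-1}=\operatorname{diag}(1/S_{vv}).$$
Let $\Phi^v,\Theta^v$ be the blocks indexed by the children of $v\in L$. The Schur product theorem gives
$$P\succeq\bigoplus_{v\in L}\big(\Phi^v+\Theta^v/S_{vv}\big).$$
By (11),
$$D_n:=M_{ii}-t\sum_{j\in B_n}g_j^2=\sum_{l,l'}g_{\bar l}\,k_l\,\Theta_{ll'}\,k_{l'}\,g_{\bar l'} ,$$
which is a nonnegative quadratic form in $(k_l)$. Therefore
$$\mathbb E[D_n\mid S,\Phi,\Theta]\le\sum_{v\in L}g_v^2\operatorname{tr}\big((\Phi^v+\Theta^v/S_{vv})^{-1}\Theta^v\big)\le\sum_{v\in L}g_v^2S_{vv}d_v .$$
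Since $S_{vv}\le K_{vv}$, the right side tends to zero almost surely by (13). So $D_n\to0$ in probability. As $D_n$ decreases and $\mathbb EM_{ii}\le1$, the convergence also holds almost surely and in mean.

The array $M_{ii'}-t\sum_{j\in B_n}\Sigma_{ij}\Sigma_{i'j}$ is positive semidefinite, and its diagonal tends to zero. Hence $M=t\Sigma^2$ on $T$. By (12),
$$\Theta_{ll'}=t\sum_{j\in T}(\Sigma b_l)_j(\Sigma b_{l'})_j ,$$
which vanishes for $l\ne l'$ by Step 1.

*Step 3: the boundary has no effect.* Now $k\Theta k^\top$ is diagonal. By (10), given $(k,\Phi,\Theta)$, the matrix $S$ has law $\mu_B^\tau$ with $\tau_v=t+(k\Theta k^\top)_{vv}\ge t$.

Let $\Sigma'$ be the covariance matrix under $\mu_B^t$. By Lemma 2, we can couple $\Sigma'$ with $\Sigma_B$ so that corresponding entries have the same sign and $|\Sigma'_{jj'}|\ge|\Sigma_{jj'}|$. Subtracting the two identities (3) gives
$$(\delta-2)\,\mathbb E(\Sigma'_{ii}-\Sigma_{ii})+t\sum_{j\in B}\mathbb E\big((\Sigma'_{ij})^2-\Sigma_{ij}^2\big)=\mathbb ED_n\longrightarrow0 .$$
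Every term on the left is nonnegative, so each entry of $\Sigma'-\Sigma$ tends to zero in probability. Since $K=S$ away from $L$, the formulas of Lemma 2 show that $K$ has law $\mu_T^t$. ∎

### C.3 Convergence of the ratio

Consider a tame sequence and an edge $e=(i,j)$ of $T$. Under $\mu_T$, the triple $(u_i,u_j,z_{ij})$ has law
$$R_T(e)^{-1}\sqrt{uv}\,(1+z^2)^{(\delta+1)/2}e^{-z^2(u+v)/2}\,dz\;\nu_{i\to j}(du)\,\nu_{j\to i}(dv).$$
So $K_e$ has density at $x$ equal to
$$\frac1{R_T(e)}\iint\frac{(1+z^2)^{(\delta+2)/2}}{1+2z^2}\,e^{-z^2(u+v)/2}\,\nu_{i\to j}(du)\,\nu_{j\to i}(dv),$$
where $z$ solves $x=-z\sqrt{(1+z^2)uv}$. The integrand is at most $C(1+(u+v)^{-\delta/2})$. This bound is integrable, because both messages dominate $\chi$ stochastically. The density is therefore continuous, with value $1/R_T(e)$ at zero.

By Propositions 1 and 3, the densities of $K_e$ under $\mu^0_{G_p}$ converge pointwise to this density. Hence $R_{G_p}(e)\to R_T(e)$. Also $R^{n,t}_{G_p}(e)=R_T^{n,t}(e)$ for large $p$, for every $n$ and every $t>0$.

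Lemma 4 now gives the convergence in law. Together with Lemma 3, it shows that the probability that some edge at $o_p$ has error above $\varepsilon$ vanishes in the stated order of limits. The Cauchy–Schwarz inequality and the bound on $\mathbb Ed_{o_p}^2$ convert this into the count in Theorem 1. ∎

### C.4 Proof of Corollary 1

The percolated graphs $G^x_p$ satisfy the hypotheses of Theorem 1, and
$$\frac d{dx}\,\frac1p\,\mathbb E\log I_{G_p^x}=\frac1{2x}\,\mathbb E\sum_{e\in G^x_p,\ e\ni o_p}\log R_{G_p^x}(e).$$
The density of $K_{ij}$ is symmetric and log-concave, so it is maximal at zero. By the product form in C.1, its variance is at most $\mathbb E(K_{ii}K_{jj})=(\delta+d_i)(\delta+d_j)$. A density of variance $\sigma^2$ has supremum at least $(12\sigma^2)^{-1/2}$. Hence
$$r_0\le R_G(e)\le\sqrt{12(\delta+d_i)(\delta+d_j)} .$$
With the second moment assumption, this makes the sum uniformly integrable and bounds the derivative uniformly in $p$ and $x$. Integrate from $x=0$, where $I=(2^{\delta/2}\Gamma(\delta/2))^p$, and let $p\to\infty$. ∎

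## D Proof of Theorem 2

### D.1 An integral transform of the covariance

**Lemma 5.** *Let $H$ be a positive definite matrix indexed by $\{0,\dots,r\}$, with $H_{jl}=0$ for distinct $j,l\ge1$. Let $J$ be a $k\times(r+1)$ matrix with at most one nonzero entry in each row. Then*
$$\mathbb E\,|H-J^\top\Sigma_{[k]}J|_+^a\longrightarrow\mathbb E\,|H-J^\top\Sigma^*_{[k]}J|_+^a.\tag{14}$$

**Proof.** Form $G^+$ by adding a star on $r+1$ new nodes $\hat0,\dots,\hat r$, with centre $\hat0$. Join each $i\in[k]$ to one new node, according to the pattern of $J$. Rooted at $\hat0$, the graph $G^+$ converges locally to the star with $k$ independent Galton–Watson trees attached.

We check the other hypothesis of Lemma 4. In $G(p+r+1,c/p)$ there are $(1+o(1))p^{r+1+k}$ injective placements of the new nodes and of $[k]$. Call a placement a copy if the edges meeting the placed new nodes are exactly the prescribed ones. This has probability at least a constant times $p^{-r-k}$. Conditionally on it, the graph rooted at the placed centre has the law of $(G^+,\hat0)$. A node is the centre of at most $(r+k)!$ copies. So the law of $(G^+,\hat0)$ is at most a constant times that of the uniformly rooted graph.

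Since the integrand in (14) is bounded by $|H|^a$, it suffices to prove (14) along a tame sequence, conditionally on the $k$ limiting trees.

Regard $(H,J)$ as the new entries of the precision matrix. Under $\mu^0_{G^+}$ their density is proportional to $e^{-\operatorname{tr}H/2}F_p(H,J)$, where $F_p$ is the left side of (14) for the given $G$.

On the limiting tree, apply (10) with $B$ equal to the star, and then use (8). Put $\mathsf A=\operatorname{diag}(A_i)$, $\mathsf Y=\operatorname{diag}(Y_i)$ and $S=H-J^\top\mathsf AJ$. The limiting density of $(H,J)$ is proportional to $e^{-\operatorname{tr}H/2}F(H,J)$, where
$$F(H,J)=\mathbb E\Big[|S|_+^a\exp\big\{-\tfrac12\operatorname{tr}(S^{-1}J^\top\mathsf YJ)\big\}\Big].$$

Along any subsequence on which $\Sigma_{[k]}$ converges in law, $F_p$ converges locally boundedly to a continuous function. By Proposition 3, tested against compactly supported functions, this limit is a multiple of $F$. Both equal $|H|^a$ at $J=0$. So $F_p\to F$.

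Finally, translating the Wishart integral gives, for $L\succeq0$,
$$\mathbb E\,\frac{|(\Xi_{[k]})^{-1}-L|_+^a}{|(\Xi_{[k]})^{-1}|^a}=e^{-\operatorname{tr}L/2}.$$
When $S$ is positive definite, take $L=\mathsf Y^{1/2}JS^{-1}J^\top\mathsf Y^{1/2}$. The Schur complement formula identifies $F$ with the right side of (14). ∎

### D.2 Inversion of the transform

Let $\Sigma^\infty$ be any subsequential limit of the array $\Sigma$. Both $\Sigma^\infty$ and $\Sigma^*$ are positive semidefinite and have integrable diagonals. Their laws are invariant under permutations and sign changes of the variables.

The Dovbysh–Sudakov theorem (Panchenko, 2010) says that an exchangeable positive semidefinite array has the law of
$$\langle x_i,x_j\rangle+\alpha_i\mathbf 1_{i=j},$$
where the $(x_i,\alpha_i)$ are conditionally i.i.d. from a random probability measure $\eta$ on $\ell^2\times[0,\infty)$. By sign invariance we may take $\eta$ symmetric in $x$.

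For either array, put $C=\int x\otimes x\,d\eta$ and $\bar\alpha=\int\alpha\,d\eta$. Given $\eta$, draw independent $g_1,g_2,\ldots\sim N(0,C)$, and set
$$\mathcal G_{jl}=\langle g_j,g_l\rangle+\bar\alpha\mathbf 1_{j=l},\qquad b_i=(\langle x_i,g_l\rangle)_{l\ge1}.$$

*Step 1: one linear combination.* In (14), let column $0$ of $J$ be a finitely supported vector $v$. Let columns $1,\dots,r$ be $m^{-1/2}$ times the indicators of disjoint sets of $m$ further indices. Let $m\to\infty$. By the central limit theorem in $\ell^2$, the matrix $J^\top\Sigma J$ converges in law to a matrix $Z$ with
$$Z_{00}=v^\top\Sigma v,\qquad Z_{0l}=\sum_iv_ib_{il},\qquad Z_{jl}=\mathcal G_{jl}.$$

The law of $Z$ is invariant under orthogonal changes of the last $r$ coordinates. Such a change brings any positive definite $H$ to the form in Lemma 5. So $\mathbb E|H-Z|^a_+$ is the same for the two arrays, for every $H$. For positive definite $D$,
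$$\int|H-Z|_+^ae^{-\operatorname{tr}DH}dH=e^{-\operatorname{tr}DZ}\int|H|_+^ae^{-\operatorname{tr}DH}dH .$$
Hence $Z$ has the same law for the two arrays.

The $g_l$ almost surely span the closure of the range of $C$, which contains every $x_i$. Therefore $\bar\alpha=\lim_r\lambda_1(\mathcal G_{[r]})$. Moreover,
$$\langle x_i,x_j\rangle=\lim_r\,b_{i,[r]}^\top\big(\mathcal G_{[r]}-\bar\alpha\mathbb I\big)^{+}b_{j,[r]},\tag{15}$$
where $+$ denotes the pseudoinverse. The same formula recovers $\|\sum_i v_ix_i\|^2$ from $\mathcal G$ and $\sum_i v_ib_i$. It follows that, for each $v$, the triple
$$\Big(\mathcal G,\ \sum_iv_ib_i,\ \sum_iv_i^2\alpha_i\Big)\tag{16}$$
has the same law for the two arrays.

*Step 2: the array $\Sigma^*$.* The law of $\Xi$ is orthogonally invariant, so $\Xi$ has the same law as its own array $\mathcal G$. Thus $\Xi_{ij}=\langle\gamma_i,\gamma_j\rangle+\alpha_0\mathbf 1_{i=j}$, where, given a random pair $(C_0,\alpha_0)$, the $\gamma_i$ are i.i.d. $N(0,C_0)$. This is the real, positive case of the representation of Olshanski and Vershik (1996). For $\Sigma^*$ we may therefore take
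$$x_i=\sqrt{Y_i}\,\gamma_i,\qquad\alpha_i=A_i+\alpha_0Y_i,\qquad C=\theta C_0,\qquad\bar\alpha=\mathbb EA+\theta\alpha_0 .$$

For this array, the conditional law of $(b_1,\alpha_1)$ given $(\eta,g)$ is a function of $\mathcal G$. This is clear if $\theta=0$. If $\theta>0$, then $\alpha_0$ is determined by $\bar\alpha$. Also $b_1$ is $\sqrt{Y_1/\theta}$ times a centred Gaussian sequence with covariance
$$\langle g_j,Cg_l\rangle=\lim_r\frac1r\sum_{m\le r}\mathcal G_{jm}\mathcal G_{ml}.$$

*Step 3: all coordinates.* For finitely supported $\xi$ and $s\ge0$, put
$$\psi=\mathbb E\big[e^{\mathrm i\xi\cdot b_1-s\alpha_1}\mid\eta,g\big].$$
This is real by symmetry. The law of (16) for $v=e_1$ and for $v=e_1+e_2$ determines $\mathbb E[\psi\mid\mathcal G]$ and $\mathbb E[\psi^2\mid\mathcal G]$. By Step 2, the conditional variance of $\psi$ is zero for $\Sigma^*$. It is therefore zero for $\Sigma^\infty$, and $\psi$ is the same function of $\mathcal G$ for both.

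So, given $\mathcal G$, the pairs $(b_i,\alpha_i)$ are i.i.d. with the same law for both arrays. By (15), $\Sigma^\infty$ and $\Sigma^*$ have the same law. This proves (i).

### D.3 The smallest eigenvalues

Let $\ell_j$ denote the $j$th largest eigenvalue. Write the $p\times p$ matrix $\Sigma$ as the Gram matrix of vectors $x_i$. Compare the average of $x_ix_i^\top$ over all indices with its average over $k$ random indices. Truncate at $\|x_i\|^2\le L$, and bound the variance in Hilbert–Schmidt norm. Weyl's inequality and exchangeability give
$$\mathbb E\Big|\frac{\ell_j(\Sigma)}p-\frac{\ell_j(\Sigma_{[k]})}k\Big|\le\frac L{\sqrt k}+2\,\mathbb E[\Sigma_{11};\Sigma_{11}>L].$$
Since $1/\Sigma_{11}\sim\chi$, the left side tends to zero as $k\to\infty$, uniformly in $p$.

By the law of large numbers, $\ell_j(\Sigma^*_{[k]})/k\to\theta\ell_j(C_0)$ and $\ell_j(\Xi_{[k]})/k\to\ell_j(C_0)$. The second limit shows that $(\ell_j(C_0))_j$ has the law of $(1/\Lambda_j)_j$. By (i), $\big(1/(p\lambda_j(K))\big)_j$ converges in law to $(\theta/\Lambda_j)_j$.

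The whole proof remains valid if $G$ is conditioned on isomorphism-invariant events of probability bounded below. Such conditioning preserves exchangeability and the domination in D.1. It also preserves the local limit, because empirical neighbourhood frequencies converge in probability. Apply this to the events that the conditional mean, given $G$, of a bounded continuous test function lies more than $\varepsilon$ above, or below, its limit. Their probabilities must tend to zero. This proves (ii). ∎

## E Proof of Proposition 2

For $X$ as in (5),
$$\mathbb E|X|^{2s}=\frac{\Gamma(\frac12+s)\,\Gamma(\frac{\delta+1}2-s)}{\sqrt\pi\,\Gamma(\frac{\delta+1}2)} .$$
This function is log-convex and symmetric about $s=\delta/4$. Its minimum over $s\le1$ is $1/c_\delta$, attained at $s_*=\min(1,\delta/4)$. Criteria of this form go back to Lyons and Pemantle (1992).

**The case $c<c_\delta$.** Put independent copies of $X^2$ on the edges of $T$, and let $\Pi_j$ be their product along the path from $o$ to $j$. Then
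$$\mathbb E\Big(\sum_j\Pi_j\Big)^{s_*}\le\sum_n(c/c_\delta)^n<\infty .$$
By Lemma 2 and (5), $M_{oo}$ under $\mu^t_{B_n}$ is stochastically at most $tu^{-2}\sum_j\Pi_j$, with $u\sim\chi$. So $Y=0$ by (8). Hence $\nu_o=\chi$ almost surely, $\theta=0$ and $R=r_0$.

**The case $c>c_\delta$.** Let $s_0=L$ and $s_j=Q_j^{-1}+X_j^2s_{j-1}$, with independent copies of $(Q,X)$. Put $\Pi_n=X_1^2\cdots X_n^2$. Cramér's theorem, applied under the law biased by $X^2$, gives
$$\tfrac1n\log\mathbb E[\Pi_n;\Pi_n<1]\to-\log c_\delta .$$
Also $s_n/L\to\Pi_n$ as $L\to\infty$. We can therefore fix $n$, $L$ and $\gamma<1$ with
$$c^{-n}<\gamma<\mathbb E[\Pi_n;\,s_n\le L].\tag{17}$$

For $0<t\le1$, let $F_v(s)=f(1/s)/f(1)$, where $f$ is the limit of the iterates (1) on the edge from $v$ to its parent. For this definition give $o$ a fictitious parent. The function $F_v$ is a Laplace transform, so $h_v=-F_v'/F_v$ is nonincreasing. By (6), with $\phi_v(s)=e^{-ts/2}\prod_kF_k(s)$,
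$$h_v(s)=\frac{\mathbb E\big[X^2\phi_v(s')\big(t/2+\sum_kh_k(s')\big)\big]}{\mathbb E\,\phi_v(s')},\tag{18}$$
where $k$ runs over the children of $v$. Put $\epsilon_v=h_v(L)>0$.

We claim that for each shape of the first $n$ generations there is $\zeta>0$, independent of $t$ and of the later generations, such that
$$\epsilon_o\ge\min\Big(\zeta,\ \gamma\sum_{|v|=n}\epsilon_v\Big).\tag{19}$$

Suppose not. Then there is a sequence of instances with $\epsilon_o\to0$ and $\epsilon_o<\gamma\sum\epsilon_v$. By (7), we may assume that $t$ and all $F_v$ with $|v|\le n$ converge. The limit of $F_o$ is a Laplace transform with zero derivative at $L$, so it is constant. By (6), it follows that $t\to0$ and, one generation after another, that every $F_v\to1$.

Iterate (18) $n$ times, drop the terms $t/2$, and use $h_v(s_n)\ge\epsilon_v\mathbf 1\{s_n\le L\}$. The weights $\phi_v(s')/\mathbb E\phi_v(s')$ tend to one by (7) and dominated convergence. By Fatou's lemma and (17), the coefficient of each $\epsilon_v$ eventually exceeds $\gamma$. This contradiction proves (19).

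Choose a finite set of shapes, with a common $\zeta$. Let $N$ be the size of generation $n$ when the shape is in this set, and $0$ otherwise. By (17), the set can be chosen so that $\gamma\mathbb EN>1$. The $\epsilon_v$ in generation $n$ are independent copies of $\epsilon_o$, independent of the shape.

Let $q=\mathbb E\min(\epsilon_o/\zeta,1)>0$. For $y_v\in[0,1]$ we have $\min(1,\sum y_v)\ge\sum y_v-\sum_{v<v'}y_vy_{v'}$. So (19) gives
$$q\ge\gamma q\,\mathbb EN-q^2\,\mathbb EN^2,\qquad\text{that is,}\qquad q\ge\frac{\gamma\mathbb EN-1}{\mathbb EN^2}.$$
This bound does not depend on $t$. Letting $t\downarrow0$ shows that $\nu_o\ne\chi$ with positive probability. Hence $\theta>0$. By Lemma 3 and the independence of the two trees, $\mathbb P(R>r_0)>0$.

**The limit $c\to\infty$.** Fix $c_0>c_\delta$ and let $c>c_0$. Messages increase with the tree. So, in the order of Section B, $\nu_o$ dominates the law proportional to $\prod_{k\le d_o}f_k\,d\chi$, where the $f_k$ are independent limiting messages for mean degree $c_0$. Each $f_k$ is nondecreasing, and is strictly increasing with positive probability. Hence, for every $L>0$,
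$$\nu_o((0,L])\le\frac1{\chi([L+1,\infty))}\prod_{k\le d_o}\frac{f_k(L)}{f_k(L+1)}\longrightarrow0$$
in probability. Since $\nu_o$ dominates $\chi$, it follows that $\mathbb EA\to0$ and $\theta\to1$. Since $\kappa(u,v)\ge\sqrt{2\pi uv/(u+v)}$, it also follows that $R\to\infty$ in probability. ∎

## References

Atay-Kayis, A. and H. Massam (2005). A Monte Carlo method for computing the marginal likelihood in nondecomposable Gaussian graphical models. *Biometrika* 92, 317–335.

Che, Z. and P. Lopatto (2019). Universality of the least singular value for sparse random matrices. *Electronic Journal of Probability* 24. arXiv:1711.00580.

Dembo, A. and A. Montanari (2010). Ising models on locally tree-like graphs. *Annals of Applied Probability* 20, 565–592.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Volume II. Wiley.

Huang, J., T. McKenzie and H.-T. Yau (2024). Ramanujan property and edge universality of random regular graphs. arXiv:2412.20263.

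Karlin, S. and Y. Rinott (1980). Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis* 10, 467–498.

Lovász, L. and S. Vempala (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *Proceedings of FOCS*, 57–68.

Lyons, R. and R. Pemantle (1992). Random walk in a random environment and first-passage percolation on trees. *Annals of Probability* 20, 125–136.

Mohammadi, A. and E. Wit (2015). Bayesian structure learning in sparse Gaussian graphical models. *Bayesian Analysis* 10, 109–138.

Mohammadi, R., H. Massam and G. Letac (2023). Accelerating Bayesian structure learning in sparse Gaussian graphical models. *Journal of the American Statistical Association* 118, 1345–1358. arXiv:1706.04416.

Murray, I., Z. Ghahramani and D. MacKay (2006). MCMC for doubly-intractable distributions. *Proceedings of UAI*, 359–366.

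Olshanski, G. and A. Vershik (1996). Ergodic unitarily invariant measures on the space of infinite Hermitian matrices. *American Mathematical Society Translations, Series 2* 175, 137–175.

Otto, F. and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis* 173, 361–400.

Panchenko, D. (2010). On the Dovbysh–Sudakov representation result. *Electronic Communications in Probability* 15, 330–338.

Ramírez, J. and B. Rider (2009). Diffusion at the random matrix hard edge. *Communications in Mathematical Physics* 288, 887–906.

Roverato, A. (2002). Hyper inverse Wishart distribution for non-decomposable graphs and its application to Bayesian inference for Gaussian graphical models. *Scandinavian Journal of Statistics* 29, 391–411.

Sabot, C. and X. Zeng (2019). A random Schrödinger operator associated with the vertex reinforced jump process on infinite graphs. *Journal of the American Mathematical Society* 32, 311–349.

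Uhler, C., A. Lenkoski and D. Richards (2018). Exact formulas for the normalizing constants of Wishart distributions for graphical models. *Annals of Statistics* 46, 90–118.

Wong, C., G. Moffa and J. Kuipers (2024). A new way to evaluate G-Wishart normalising constants via Fourier analysis. arXiv:2404.06803.
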